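# Preserving Personalized PageRank by Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Vattani, Chakrabarti and Gurevich (2011) showed that, for a fixed restart probability, the Personalized PageRank Values (PPVs) among any subset of nodes of a finite weighted directed graph are reproduced exactly by a graph on that subset and one sink. They also showed that this graph can be computed in polynomial time. We give a short geometric proof of the full theorem. Each node is represented by the vector of its PPVs to the subset, and the sink by the origin. Every vertex of the convex hull of these points represents the sink or a node of the subset, so the new edge weights can be taken to be the coefficients of convex combinations. The proof needs no analysis of walks, infinite series or block inversion, and no separate check of signs or out-degrees.

## 1. Introduction

Suppose that only a subset $S$ of the nodes of a large graph $G$ is of interest, and that proximity between nodes is measured by personalized PageRank. Deleting the other nodes changes these proximities, since a walk may leave $S$ and return. The main theorem of Vattani et al. (2011, Theorem 4) says that the damage can be repaired exactly, by choosing new edge weights on $S$ and adding one absorbing node.

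**Three Requirements.** The new weights must (a) be non-negative, (b) sum to one at each node, and (c) give the right PPVs. Vattani et al. write down a rule for the weights and then verify the three requirements. The standard shortcut, a Schur complement, follows the same plan with a more compact formula.

**A Convexity Argument.** Together, the three requirements ask only that certain points be convex combinations of certain others. We can therefore meet all three at once, without a formula, by locating the vertices of a polytope. The PageRank equation does this directly: the point of a node outside $S$ is an average of points, shrunk toward the origin, so it cannot be a nonzero vertex.

**Results.** This note contains:

(1) A self-contained proof of the theorem of Vattani et al., including the polynomial time bound, for every finite graph with non-negative normalized weights, every subset, and every fixed restart probability in $(0,1)$ (Section 4.1).

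(2) A proof, from the same lemma, of their further result that one additional source node suffices to preserve global PageRank on the subset (Section 4.2).

The statements and the resulting graph are theirs. The contribution here is the proof.

## 2. Related Work

Vattani et al. (2011) remove the nodes outside $S$ one at a time, summing a geometric series over each removed self-loop. Their Lemma 5 covers requirements (a) and (b). Their Lemma 6, whose proof is sketched, covers (c) by matching walks in the new graph with infinite families of walks in the old one. Their Lemma 7 recovers the weights by inverting a PPV matrix, but relies on the theorem for the existence of a solution. Our algorithm is that inversion, which we derive again below.

The shortest earlier proofs we know are adaptations of classical state reduction for Markov chains (Kemeny & Snell, 1960; Meyer, 1989). Related reductions have been applied to Google matrices (Frahm & Shepelyansky, 2016) and graph embeddings (Fahrbach et al., 2020). For weight matrix $W$, restart probability $\alpha$ and $T=V\setminus S$, the algebraic version takes the weights within $S$ to be

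$$W_{SS}+(1-\alpha)\,W_{ST}\bigl(I-(1-\alpha)W_{TT}\bigr)^{-1}W_{TS}.$$

It then proves (a) by a Neumann series, (b) by bounding the row sums and sending the remainder to the sink, and (c) by block elimination. The probabilistic version expresses PPVs as expected visit counts of a killed walk and applies the strong Markov property at successive visits to $S$. It then splits the killing probability into a restart and an edge to the sink. Both versions must describe what happens between two visits to $S$. Our proof never does, and it replaces the formula and its three verifications with one observation about vertices.

The use of extreme points has an older history in potential theory. There, replacing a measure by one supported on $S$ with the same potential on $S$ is called *balayage*, and our Lemma 4 is a finite statement of that kind. See Choquet and Deny (1956) for the finite theory, and Dellacherie et al. (2014) for the known fact that principal submatrices of potential matrices are potential matrices. Matsushita (1956) treated classical balayage through the Krein–Milman theorem. We use none of these results, and we have not seen the argument below applied to PPV preservation. A thesis by Schlüter (2025) also studies graph compression for personalized PageRank. Its full text was not available to us, so our comparison does not cover it.

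## 3. Preliminaries

Fix a restart probability $0<\alpha<1$. A graph $G=(V,w_G)$ has $n$ nodes and non-negative weights, with self-loops allowed. As in Vattani et al. (2011), weights are normalized so that $\sum_u w_G(v,u)=1$ for every $v$. Let $W_G$ be the weight matrix and $\mathbf e_v$ the unit row vector of $v$.

The $v$-personalized PageRank is the row vector satisfying $\mathbf p^G_v=\alpha\mathbf e_v+(1-\alpha)\mathbf p^G_vW_G$. The matrix $I-(1-\alpha)W_G$ is invertible, since $\mathbf y=(1-\alpha)W_G\mathbf y$ implies $\|\mathbf y\|_\infty\le(1-\alpha)\|\mathbf y\|_\infty$. Hence the vectors $\mathbf p_v^G$ are the rows of $P^G=\alpha(I-(1-\alpha)W_G)^{-1}$. Multiplying on the left by $I-(1-\alpha)W_G$ gives the decomposition of Jeh and Widom (2003):

$$\mathbf p^G_v=\alpha\mathbf e_v+(1-\alpha)\sum_{u\in V}w_G(v,u)\,\mathbf p^G_u\qquad(v\in V).\tag{1}$$

By the same invertibility, this system has a unique solution in each coordinate separately.

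A *vertex* of a convex set is a point of the set that does not lie strictly between two distinct points of the set. We need one textbook fact, whose proof is included for completeness.

**Fact 1.** *The convex hull $K$ of a finite set $F$ is also the convex hull of the points of $F$ that are vertices of $K$.*

*Proof.* Take a minimal $F'\subseteq F$ with hull $K$. Suppose $\mathbf x\in F'$ lies strictly between two distinct points of $K$. Neither equals $\mathbf x$, so expanding both over $F'$ gives $\mathbf x=\lambda\mathbf x+(1-\lambda)\mathbf y$, with $\lambda<1$ and $\mathbf y$ in the hull of $F'\setminus\{\mathbf x\}$. Then $\mathbf x=\mathbf y$, contradicting minimality. ∎

## 4. Preserving PPV

We first treat PPVs between nodes of $S$, and then personalization vectors with mass outside $S$.

### 4.1. Constructing the graph

As Vattani et al. observed, the nodes of $S$ alone do not suffice.

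**Observation 2.** *For some $G$, $S$ and $\alpha$, no graph on $S$ preserves the PPVs between nodes of $S$.*

Indeed, take the cycle $a\to b\to z\to a$ with $\alpha=1/2$ and $S=\{a,b\}$. Then $\mathbf p^G_a(a)+\mathbf p^G_a(b)=6/7$, whereas in any graph on $S$ this sum is one. A single extra node removes the obstruction.

**Theorem 3** (Vattani et al., 2011). *For every $G$ and $\alpha$ as in Section 3 and every $S\subseteq V$, there is a graph $H$ on $S\cup\{\mathrm{SINK}\}$, with non-negative normalized weights and $w_H(\mathrm{SINK},\mathrm{SINK})=1$, such that*

$$\mathbf p^H_i(j)=\mathbf p^G_i(j)\qquad\text{for all } i,j\in S.$$

*Algorithm 1 computes $H$ with $O(n^3)$ arithmetic operations, and in time polynomial in the input length when $\alpha$ and the weights are rational.*

---

**Algorithm 1** TwoInversions

**Input:** $G$, $S$, $\alpha$. **Output:** $H$.

1. Let $X$ be the $S\times S$ submatrix of $\alpha(I-(1-\alpha)W_G)^{-1}$.
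2. Use the entries of $(I-\alpha X^{-1})/(1-\alpha)$ as the weights within $S$.
3. Give each node of $S$ an edge to SINK that brings its total outgoing weight to one. Give SINK a self-loop of weight one.

---

The idea is to regard nodes as points of $\mathbb R^S$. Writing $|_S$ for restriction to the coordinates in $S$, define for $v\in V$

$$\mathbf x_v=\mathbf p^G_v|_S,\qquad \mathbf m_v=\sum_{u\in V}w_G(v,u)\,\mathbf x_u,$$

and put $\mathbf x_{\mathrm{SINK}}=\mathbf 0$. Thus $\mathbf m_v$ is the mean position of the out-neighbors of $v$, and Eq. (1) gives

$$\mathbf x_v=\alpha\,\mathbf e_v|_S+(1-\alpha)\,\mathbf m_v.\tag{2}$$

Two lemmas prove the theorem. The first rewrites each mean using only the nodes of $H$, and the second uses the coefficients as edge weights.

**Lemma 4.** *Every $\mathbf m_v$ is a convex combination of the points $\mathbf x_j$, $j\in S\cup\{\mathrm{SINK}\}$.*

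*Proof.* Let $K$ be the convex hull of $\mathbf 0$ and all the points $\mathbf x_v$. It contains every $\mathbf m_v$. For $v\in V\setminus S$, Eq. (2) reads $\mathbf x_v=(1-\alpha)\mathbf m_v$, so $\mathbf x_v$ either equals $\mathbf 0$ or lies strictly between $\mathbf 0$ and $\mathbf m_v$. It is therefore not a nonzero vertex of $K$. By Fact 1, $K$ is the convex hull of $\mathbf 0$ and the points $\mathbf x_j$, $j\in S$. ∎

For each $i\in S$, let $w_H(i,\cdot)$ be the coefficients of such a combination for $\mathbf m_i$. Let the only edge leaving SINK be a self-loop of weight one. These weights are non-negative and normalized by definition.

**Lemma 5.** *This graph $H$ preserves all PPVs between nodes of $S$, and it is the output of Algorithm 1.*

*Proof.* For every node $i$ of $H$,

$$\mathbf x_i=\alpha\,\mathbf e_i|_S+(1-\alpha)\sum_{j\in S\cup\{\mathrm{SINK}\}}w_H(i,j)\,\mathbf x_j.\tag{3}$$

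For $i\in S$ this is Eq. (2), and for the sink it is $\mathbf 0=\mathbf 0$. But (3) is the system (1) for $H$ in the coordinates of $S$. By uniqueness, $\mathbf p^H_i|_S=\mathbf x_i$, which is the first claim.

Now let $B$ be the matrix of weights of $H$ within $S$. The rows of $X$ are the points $\mathbf x_i$, $i\in S$, so (3) says $(I-(1-\alpha)B)X=\alpha I$. Thus $X$ is invertible and $B=(I-\alpha X^{-1})/(1-\alpha)$. Normalization determines the weights to the sink. ∎

Algorithm 1 inverts two matrices of order at most $n$, which takes $O(n^3)$ arithmetic operations. A nonsingular rational matrix can be inverted exactly in time polynomial in its bit length (Edmonds, 1967), and applying this twice gives the bound for rational input. This completes the proof of Theorem 3.

**An Example.** In the three-cycle above, $\mathbf x_a=(4,2)/7$, $\mathbf x_b=(1,4)/7$ and $\mathbf x_z=(2,1)/7$. The point of $z$ is midway between those of $a$ and the sink. So $H$ keeps the edge $a\to b$, and replaces $b\to z$ by edges $b\to a$ and $b\to\mathrm{SINK}$ of weight $1/2$ each.

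### 4.2. Preserving global PageRanks

For a probability vector $\mathbf r$ on $V$, the $\mathbf r$-personalized PageRank is $\mathbf p^G_{\mathbf r}=\sum_v\mathbf r(v)\mathbf p^G_v$. Uniform $\mathbf r$ gives global PageRank. Lemma 4 also supplies a source node with the guarantee of Vattani et al. (2011, Theorem 10).

**Corollary 6.** *Let $T=V\setminus S$ be nonempty. One can add to $H$ a node SOURCE, with no incoming edges, so that the resulting graph $H'$ preserves the PPVs between nodes of $S$ and satisfies $\mathbf p^{H'}_{\mathbf r'}|_S=\mathbf p^G_{\mathbf r}|_S$ for every probability vector $\mathbf r$ that is constant on $T$. Here $\mathbf r'$ agrees with $\mathbf r$ on $S$ and puts the remaining mass on SOURCE.*

*Proof.* By Lemma 4, the average $\mathbf q=\frac1{|T|}\sum_{v\in T}\mathbf m_v$ is a convex combination of the points $\mathbf x_j$, $j\in S\cup\{\mathrm{SINK}\}$. Use its coefficients as the weights leaving SOURCE. No edge enters SOURCE, so the system (3) and its solution are unchanged. By (1) and (2),

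$$\mathbf p^{H'}_{\mathrm{SOURCE}}|_S=(1-\alpha)\,\mathbf q=\frac1{|T|}\sum_{v\in T}\mathbf x_v.$$

If $\mathbf r$ equals $\rho$ on $T$, then $\mathbf r'(\mathrm{SOURCE})=\rho|T|$, and so

$$\mathbf p^{H'}_{\mathbf r'}|_S=\sum_{i\in S}\mathbf r(i)\,\mathbf x_i+\rho\sum_{v\in T}\mathbf x_v=\mathbf p^G_{\mathbf r}|_S.\qquad∎$$

## Conclusions

Restricted to $S$, all personalized PageRank vectors lie in the convex hull of the origin and the vectors of the nodes of $S$. The origin is the sink, and the weights leaving a node are the convex coordinates of the mean of its old out-neighbors. This gives the theorem of Vattani et al. from the PageRank equation and one elementary fact about polytopes.
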